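# Outage-Optimal Power Allocation in Optical MIMO Communication at Small Outage Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

An optical fiber with $l$ strongly coupled modes, of which $m$ are excited and $n$ are detected, is modeled by the Jacobi multiple input multiple output (MIMO) channel. Its outage probability can be evaluated for a given power allocation, and we ask which allocation minimizes it. Let $2\le m<l$ and $1\le n<l$. We prove that there is an absolute constant $\varepsilon_0>0$ such that, unless $m=n=l-1$, equal power allocation is the unique minimizer whenever its outage probability lies in $(0,\varepsilon_0]$. The constant does not depend on the numbers of modes, the signal-to-noise ratio (SNR), or the rate. Our proof does not give its numerical value. The exception is necessary: for $m=n=l-1$ and any prescribed outage level, an unequal allocation is strictly better at sufficiently low SNR. For $(m,n,l)=(2,2,3)$ this happens at every SNR once the outage probability is small enough.

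## 1 Introduction

Space division multiplexing raises the throughput of an optical fiber by sending data through several modes or cores at once [1]. These paths couple randomly, and the coupling varies slowly compared with the duration of a codeword. The achievable rate is therefore random, and a link has to be designed for a small probability that it falls below the target rate. This is the outage probability [2].

For a lossless, strongly coupled fiber, the channel matrix is a block of a Haar unitary matrix. Dar *et al.* analyzed this Jacobi channel and showed that equal power maximizes the ergodic capacity [3]. Its outage probability under equal power was calculated by Karadimitrakis *et al.* [4], and finite blocklength effects were treated by Zhang *et al.* [5]. Laha and Kumar derived the moment generating function of the mutual information for an arbitrary transmission covariance matrix [6]. In their numerical examples, the distribution moves to higher rates as the powers are equalized.

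Whether equal power actually minimizes outage is a separate question, because the outage probability is not convex in the covariance matrix. For Rayleigh fading, Telatar conjectured that the optimum is uniform on a subset of the antennas, with all antennas used at small outage [7]. Abbe *et al.* proved the conjecture for one receive antenna [8], and Li *et al.* showed that its general form can fail [9]. The unknown minimizer also enters the finite blocklength bounds of Yang *et al.* [10]. To our knowledge, the minimization has remained open for the Jacobi channel. In the present work we identify exactly those sizes $(m,n,l)$ for which equal power is optimal at small outage uniformly in the SNR, and we show that a single outage level serves for all of them.

Section 2 states the main theorem and reduces it to one-dimensional comparisons, which are carried out in Section 3. Section 4 treats the exceptional channels and gives some consequences. Section 5 concludes, and two lemmas are proved in the Appendix.

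## 2 Calculation of a lower bound on the outage probability

Let $\mathbf H$ be an $n\times m$ block of an $l\times l$ Haar unitary matrix. For a covariance matrix $\mathbf Q\succeq0$ with $\operatorname{tr}\mathbf Q\le\rho$, the mutual information and the outage probability are
$$I=\ln\det(\mathbf 1_m+\mathbf Q\mathbf H^\dagger\mathbf H),\qquad P_{out}(\mathbf Q,R)=\Pr(I<R).$$
Equal power means $\mathbf Q=q\mathbf 1_m$ with $q=\rho/m$.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $2\le m<l$ and $1\le n<l$, with the case $m=n=l-1$ excluded. If $\rho>0$ and $0<P_{out}(q\mathbf 1_m,R)\le\varepsilon_0$, then*
$$P_{out}(\mathbf Q,R)>P_{out}(q\mathbf 1_m,R)$$
*for every $\mathbf Q\succeq0$ with $\operatorname{tr}\mathbf Q\le\rho$ and $\mathbf Q\ne q\mathbf 1_m$.*

Since $I$ increases with $\mathbf Q$, it suffices to consider non-scalar $\mathbf Q$ of trace $\rho$. Put
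$$d=\min(m,n,l-m,l-n),\quad \alpha=|m-n|,\quad \beta=|l-m-n|,\quad M=d+\alpha,\quad N=dM.$$
Then $l=2d+\alpha+\beta$, and the exclusion in Theorem 1 says precisely that $N\ge2$.

We have $\mathbf H^\dagger\mathbf H=\mathbf U\operatorname{diag}(\lambda)\mathbf U^\dagger$, with $\mathbf U$ Haar distributed and independent of $\lambda$. There are $k=(m+n-l)_+$ unit eigenvalues and $(m-n)_+$ zero eigenvalues. The remaining *free* eigenvalues $1>\lambda_1>\dots>\lambda_d>0$ have density proportional to [3]
$$\prod_{a<b}(\lambda_a-\lambda_b)^2\prod_a\lambda_a^\alpha(1-\lambda_a)^\beta. \tag{1}$$
For all $m$ eigenvalues set $x_a=\ln(1+q\lambda_a)$ and $\pi_a=1-e^{-x_a}$, and define
$$J=\sum_{a\le d}x_a,\qquad r=R-k\ln(1+q),\qquad p=\sum_{a\le d}\pi_a,\qquad p_2=\sum_{a\le m}\pi_a^2 .$$
Let $f$, $F$, $\mu$ and $\sigma^2$ be the density, distribution function, mean and variance of $J$. The outage probability under equal power is $F(r)$. The free $x_a$ have the log-concave density
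$$\text{const}\cdot e^{dJ}\prod_{a<b}\sinh^2\frac{x_a-x_b}{2}\prod_a(e^{x_a}-1)^\alpha(1+q-e^{x_a})^\beta, \tag{2}$$
so $f$ is log-concave by Prékopa's theorem.

Below, $c$ and $C$ denote positive constants. We use the following standard consequences of log-concavity [11].

- The functions $F$ and $1-F$ are log-concave, $F(\mu)\ge1/e$, and $f\le1/\sigma$.
- To the left of $\mu-C\sigma$, one has $f'/f\ge c/\sigma$.
- A centered log-concave variable $A$ satisfies $\|A\|_4\le C\|A\|_2$ and $\Pr(A\ge c\|A\|_2)\ge c$.

Let $z$ be the diagonal of $\mathbf U^\dagger\mathbf Q\mathbf U/q$, and put $\xi_a=z_a-1$. Hadamard's inequality gives
$$I\le I_z:=\sum_{a\le m}\ln(1+q\lambda_az_a),\qquad I_z-R=J-r+\sum_{a\le m}\ln(1+\pi_a\xi_a). \tag{3}$$
The vector $z$ is exchangeable, almost surely positive, and has sum $m$. It is log-concave, being an affine image of the uniform distribution on a Gelfand–Tsetlin polytope [12]. With $\bar b$ the average of the $b_a$, its covariance is given by
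$$\mathbb E\Big(\sum_ab_a\xi_a\Big)^2=\gamma^2|b|_\circ^2,\qquad |b|_\circ^2:=\sum_a(b_a-\bar b)^2,\qquad \gamma^2=\frac{\operatorname{tr}(\mathbf Q/q-\mathbf 1_m)^2}{m^2-1}\in(0,1). \tag{4}$$
Expanding the product, averaging over permutations of $z$, and using Maclaurin's inequalities, we also have
$$\mathbb E\prod_a(1-\pi_a+\pi_az_a)\le1\qquad\text{for fixed }\pi\in[0,1]^m. \tag{5}$$

Write $F_z=\Pr(I_z<R)$, so that $P_{out}(\mathbf Q,R)\ge F_z$. If Theorem 1 were false, there would be a sequence of parameters with
$$N\ge2,\qquad 0<F(r)\to0,\qquad F_z\le F(r). \tag{6}$$
We show that no such sequence exists. All limits refer to this sequence, and we pass to subsequences freely.

### 2.1 A one-dimensional estimate

Define $\varphi(t)=\frac23\big[(1+t)_+^{3/2}-1\big]$ and $\omega(t)=\int_0^{|t|}\min(s,1)\,ds$. In the applications of the next lemma, $T$ is the time at which $I_z$ reaches $R$ along a path of spectra, and $G(T)$ is the outage mass gained.

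**Lemma 1.** *There are absolute constants $K_0,c,C$ such that the following holds for $t_0<0$ and $K\ge2K_0$. Let $X$ be a random Lipschitz function on $[t_0,K]$ with $\|X'(t)\|_4\le\eta$. Suppose $-X(0)=A+B$, where $A$ is centered and log-concave and $B\ge0$. Let $T\ge t_0$ satisfy $t+X(t)\ge0$ for $T\le t\le K$, and let $G$ be nondecreasing. Assume that on $[t_0,K]$ either*

*(a) $t_0=-1$ and $G\ge\varphi$, or*

*(b) $G(t)\ge t-\omega(t)/100$ and $\mathbb Ee^{X(t)}\le1$.*

*Then*
$$\mathbb EG(T)\ge c\,\mathbb E\min(A^2+B,1)-C\eta^2, \tag{7}$$
$$\mathbb EG(T)\ge \tfrac t2\Pr(X(t)<-t)-C\qquad(0\le t\le K). \tag{8}$$
*In particular, if $K\to\infty$, $\|A\|_2>0$ and $\eta=o(\|A\|_2)$, then eventually $\mathbb EG(T)>0$.*

### 2.2 Comparison along flows

Consider a flow that raises every free eigenvalue and carries each point of $\{J<r\}$ to the surface $J=r$. Measure the time $\theta$ from this crossing, and let $D$ be the divergence of the flow with respect to the measure (1). The quantity $I_z$ increases along each trajectory. Let $\theta^*$ be the time at which it reaches $R$, or the appropriate endpoint of the trajectory if there is no such time. Liouville's formula gives
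$$F_z-F(r)\ge f(r)\,\mathbb E\Big[\dot J(0)\int_0^{\theta^*}\exp\Big(\int_0^\theta D\Big)d\theta\ \Big|\ J=r\Big]. \tag{9}$$

For $u>0$ we use the flow
$$\dot\lambda=\lambda v(\lambda),\qquad v(\lambda)=\frac{u(1-\lambda)}{u+\lambda}. \tag{10}$$
For any flow $\dot\lambda=g(\lambda)$, the divergence is the expression appearing in the loop equations [13],
$$D=\sum_{a,b\le d}\frac{g(\lambda_a)-g(\lambda_b)}{\lambda_a-\lambda_b}+\sum_{a\le d}g(\lambda_a)\Big(\frac\alpha{\lambda_a}-\frac\beta{1-\lambda_a}\Big),$$
with derivatives on the diagonal. With $p_u=\sum_{a\le d}\lambda_a/(\lambda_a+u)$, the flow (10) therefore has
$$D=(d-p_u)(M-p_u)-lu\,p_u+u\,p_u^2\ \ge\ N-(2M+lu)p_u. \tag{11}$$

**Proposition 1.** *Suppose that every trajectory of (10) has $D\ge\Sigma$ for all $\theta\le\theta_1$, where $\Sigma\to\infty$ and $\Sigma\theta_1\to\infty$. Then (6) is impossible.*

*Proof.* Put $\kappa=2\Sigma/3$, $t=\kappa(e^\theta-1)$ and $K=\kappa\min(1,\theta_1)$. The integral in (9), taken up to a time $\theta\le\theta_1$, is at least $(e^{\Sigma\theta}-1)/\Sigma$. By Bernoulli's inequality this is at least $\varphi(t)/\kappa$.

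Since $\dot x_a=\pi_av(\lambda_a)$ with $v\le1$ and $v'\le0$, we have $\ddot J\le\dot J$. Hence $J-r\le\dot J(0)t/\kappa$, and (3) gives
$$I_z-R\le\frac{\dot J(0)}{\kappa}\big(t+X(t)\big),\qquad X(t)=\frac{\kappa}{\dot J(0)}\sum_a\pi_a(\theta)\xi_a .$$
All $m$ numbers $\pi_a$, including those of the zero and unit eigenvalues, obey $\dot\pi=\pi(1-\pi)v(\lambda)$. The derivative of the right side with respect to $\pi$ is $(1-2\pi)v+\lambda v'$, of modulus at most 2. Since $|b|_\circ^2=m^{-1}\sum_{a<a'}(b_a-b_{a'})^2$, it follows that $|\dot\pi|_\circ\le2|\pi|_\circ$.

By (4), $\|X'(t)\|_4\le C\|X(0)\|_2/\kappa$ on $[-1,K]$, and $\|X(0)\|_2>0$ because the spectrum is not scalar. Apply Lemma 1(a) with $B=0$ and $G(t)=\varphi(\min(t,K))$, taking for $T$ the larger of $-1$ and the value of $t$ at $\theta^*$. Eventually every trajectory contributes a positive amount to (9). ∎

### 2.3 Comparison along a monotone coupling

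The next lemma is an analogue, for the interacting variables (2), of Efron's monotonicity theorem for independent log-concave variables [14].

**Lemma 2.** *There is a random path $x(s)$, $0<s<d\ln(1+q)$, with nondecreasing coordinates, such that $x(s)$ has the law (2) conditioned on $J=s$.*

**Proposition 2.** *Suppose that either*

*(a) $0<w<r$ and $f'/f\ge2/w$ on $(0,r+Kw]$ with $K\to\infty$, or*

*(b) $w=1$ and $F(r+K)\to0$ for every fixed $K$.*

*Suppose also that, given $J=r$, we have $p_2/w\to\infty$ uniformly on an event of probability at least $1/2$. Then (6) is impossible.*

*Proof.* Parametrize the path of Lemma 2 by $J=r+wt$, and put
$$X(t)=\frac1w\sum_a\ln(1+\pi_a\xi_a),\qquad G(t)=\frac{F(r+wt)-F(r)}{wf(r)}.$$
Then $I_z-R=w(t+X(t))$. With $T$ the crossing time, $F_z-F(r)=wf(r)\,\mathbb EG(T)$. The derivative of $\ln(1+\pi_a\xi_a)$ with respect to $x_a$ has modulus at most $|\xi_a|$. As the $x_a$ increase at total speed $w$, we get $\|X'(t)\|_4\le C\gamma$ on every path.

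In case (a), $G(t)\ge(e^{2t}-1)/2\ge\varphi(t)$ for $t\le K$. We replace $G$ by $\varphi(\min(t,K))$ and $T$ by $\max(T,-1)$, and Lemma 1(a) applies.

In case (b), log-concavity gives $h:=f(r)/(1-F(r))\to0$ and $G(t)\ge(1-e^{-ht})/h$. It also gives $f\le f(r)/(1-F(r))$ to the left of $r$. Together with (5), these bounds verify the hypotheses of Lemma 1(b), with $K\to\infty$ slowly.

In both cases we take $A=-\sum_a\pi_a\xi_a/w$ and
$$B=\frac1w\sum_a\big[\pi_a\xi_a-\ln(1+\pi_a\xi_a)\big]\ge\frac cw\sum_a\pi_a^2\min(\xi_a^2,1).$$
Call a path good if it belongs to the event in the hypothesis.

Suppose $\gamma\to0$. Concavity of $\min(\cdot,1)$ gives $\mathbb E\min(B,1)\ge c\min(\gamma^2p_2/w,1)$. By (7), the conditional mean of $G(T)/\gamma^2$ is at least $-C$ on every path and tends to infinity on good paths.

Suppose $\gamma\ge c$. Then $B\ge cp_2/w$ with probability at least $c$. Considering separately $\|A\|_2\le\sqrt{p_2/w}$ and $\|A\|_2>\sqrt{p_2/w}$, we see that on good paths $A+B\ge c\sqrt{p_2/w}$ with probability at least $c$. By (8), with $t$ fixed but arbitrary, the conditional mean of $G(T)$ is at least $-C$ on every path and tends to infinity on good paths.

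Either way, $\mathbb EG(T)>0$ eventually. ∎

## 3 Comparison with equal power allocation

We may assume that either $N\to\infty$ or $d$ and $\alpha$ are fixed.

### 3.1 Case I: $N\to\infty$

Define
$$S=\frac{qM}{l},\qquad R_0=d\ln(1+S),\qquad W=\frac{N(l-M)(l-d)}{l^2-1},\qquad \sigma_0=\min(1,S)\frac{\sqrt W}{M}.$$
Then $\frac14\min\{N,d(l-M)\}\le W\le N$. In this subsection, sums run over the free eigenvalues. The second and fourth moments of Haar unitary matrices [15] give
$$\mathbb E\sum\lambda_a=N/l,\qquad \mathbb E\sum\lambda_a(1-\lambda_a)=W/l. \tag{12}$$
In particular, $\mu\le R_0\le dS$. For $\alpha\ge1$, the divergence of $\dot\lambda=1-\lambda$ has mean zero, so $\mathbb E\sum(1-\lambda_a)/\lambda_a=d(l-M)/\alpha$. The Poincaré inequality on $U(l)$, which holds with constant $C/l$ [15], now yields
$$\sigma^2\le\frac Cl\,\mathbb E\sum\frac{q^2\lambda_a(1-\lambda_a)}{(1+q\lambda_a)^2}\le C\sigma_0^2\qquad\text{if }S\le1\text{ or }\alpha\ge d. \tag{13}$$

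We first show that a small outage probability forces
$$(\mu-r)/\sigma_0\to\infty. \tag{14}$$
For each fixed $K$, we construct a law $\nu$ whose relative entropy with respect to (1) stays bounded and which satisfies $\mathbb E_\nu J\le\mu-cK\sigma_0$, with $c$ independent of $K$.

If $W\to\infty$, run the flow $\dot\lambda=\lambda(1-\lambda)$ backwards for time $\theta=K/\sqrt W$. Its divergence $N-l\sum\lambda_a$ has mean zero. Each of $\lambda_a(1-\lambda_a)$ and $\dot x_a$ changes by a factor at most $e^\theta$. The relative entropy is therefore at most $e^\theta K^2/2$, and the mean of $J$ drops by at least $\theta e^{-\theta}\mathbb E\dot J$. By (12), the mean of $\lambda$ under the weight $\lambda(1-\lambda)$ is at most $8M/l$. Indeed, this is trivial for $M\ge l/2$, and otherwise $W\ge N/4$ and $\mathbb E\sum\lambda_a^2\le2NM/l^2$. Jensen's inequality then gives $\mathbb E\dot J\ge SW/[M(1+8S)]$, as required.

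If $W$ is bounded, then $M/l\to1$, and we multiply the free eigenvalues by $1-K/N$. The density ratio is at most $(1-K/N)^{-N}$. The mean of $J$ drops by at least $K\,\mathbb Ep/N\ge Kq/[l(1+q)]\ge cK\sigma_0$.

Suppose $(\mu-r)/\sigma_0$ were bounded. Since $F$ is log-concave, $F(\mu)\ge1/e$ and $F(r)\to0$, we would have $\mathbb E\exp[s(r-J)_+/\sigma_0]\to1$ for every fixed $s$. The entropy inequality would give $\mathbb E_\nu(r-J)_+=o(\sigma_0)$, and hence $\mu-r\ge(cK-o(1))\sigma_0$. As $K$ is arbitrary, this proves (14).

There are now three possibilities.

**(i) $r/R_0\to0$.** Take $u=M/l$ in (10). By concavity of the logarithm,
$$\frac{\lambda}{\lambda+u}\le\min\Big(1,\frac\lambda u\Big)\le\frac{\ln(1+q\lambda)}{\ln(1+S)},$$
so $p_u\le dJ/R_0$. Since $\dot J\le J$, Eq. (11) gives $D\ge N/2$ for $\theta\le1$. Proposition 1 applies.

**(ii) $NS=O(\sqrt W)$.** Here $S\to0$. Take $u=1/q$, so that $p_u\le J$ and $lu=M/S$. Put $\Xi=dS-r$ and $\Sigma=M\Xi/(4S)$. By (14), $\Sigma/\sqrt W\to\infty$. As long as $J\le r+\Xi/2$, Eq. (11) gives $D\ge2\Sigma-2NS\ge\Sigma$. For $r\le J\le dS$ we have
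$$\dot J\le\min(J,\,qd-J)\le\frac{4S}{M}(W+\Sigma).$$
We may thus take $\theta_1=\Sigma/[2(W+\Sigma)]$. Then $\Sigma\theta_1\to\infty$, and Proposition 1 applies.

**(iii) $r\ge cR_0$ and $NS/\sqrt W\to\infty$.** Lemma 2 and (12) give
$$\mathbb E\Big[\sum\lambda_a\,\Big|\,J=r\Big]\le\frac{N}{l(1-F(r))}\le\frac{2N}l.$$
Thus $q\sum\lambda_a\le4dS$ with conditional probability at least $1/2$. Use $x_a\le\pi_a(1+x_a)$, the identity $\pi_ae^{x_a}=q\lambda_a$, and Jensen's inequality with weights $\pi_a$. On this event they give
$$cd\ln(1+S)\le r\le p\,[1+\ln(4dS/p)].$$
This forces $p\ge cd\min(1,S)$. Hence $p_2\ge cd\min(1,S)^2$ and
$$p_2/\sigma_0\ge c\min(1,S)N/\sqrt W\to\infty.$$

If $\sigma=O(\sigma_0)$, then (14) and log-concavity verify Proposition 2(a) with $w=C\sigma_0=o(r)$. If $\sigma/\sigma_0\to\infty$, then (13) forces $S>1$ and $\alpha<d$. In that case $\sigma_0\ge1/4$, so $\sup f\le1/\sigma\to0$, while $p_2\ge cd\to\infty$. Proposition 2(b) applies.

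### 3.2 Case II: $N$ fixed

Along a subsequence, the free $l\lambda_a$ converge in law to a Laguerre ensemble or a scaled Jacobi ensemble. With $\tau=(e^{r/d}-1)/q$,
$$\Pr(\lambda_1<\tau)\le F(r)\le\Pr(\lambda_d<\tau).$$
Consequently,
$$F(r)\to0\iff l(e^{r/d}-1)/q\to0. \tag{15}$$

**(i) $r\to0$.** On $\{J\le r\}$ we have $l\sum_{a\le d}\lambda_a\to0$. Use the flow $\dot\lambda=\lambda$ on the free eigenvalues, with $t=e^\theta-1$. For some $K\to\infty$,
$$D=N-\beta\sum_{a\le d}\frac{\lambda_a}{1-\lambda_a}\ge\frac32\qquad(t\le K).$$
This is where $N\ge2$ is needed. The integral in (9) is then at least $\varphi(t)$. With $\pi$ and $p$ evaluated at $t=0$, concavity gives
$$\frac{I_z-R}{p}\le t+(1+t)\zeta_1+\zeta_2,\qquad \zeta_1=\frac1p\sum_{a\le d}\pi_a\xi_a,\quad \zeta_2=\frac1p\sum_{a>d}\pi_a\xi_a .$$

If $k=0$, then $\zeta_2=0$, and the right side is negative whenever $t+\zeta_1<0$. We take $X\equiv\zeta_1$ and $\eta=0$.

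If $k\ge1$, we take $X(t)=(1+t)\zeta_1+\zeta_2$ and $\eta=C\gamma$. A unit eigenvalue has $\pi=\pi_*:=q/(1+q)$, and $p/\pi_*\le p+\sum_{a\le d}\lambda_a\to0$. Hence $\|X(0)\|_2/\gamma=|\pi|_\circ/p\to\infty$.

In both cases, Lemma 1(a) makes (9) positive.

From now on $r\ge c$, so (15) gives $le^{r/d}/q\to0$.

**(ii) $r\ge c$ and $m\to\infty$.** Now $k\to\infty$ and $q\to\infty$, so $p_2\ge k\pi_*^2\to\infty$. By (15), $F(r+K)\to0$ for every fixed $K$. Proposition 2(b) applies.

**(iii) $r\ge c$, $m$ fixed and $\gamma\to0$.** Choose $u$ with $lu\to0$ and $e^{r/d}/(qu)\to0$. Use the flow $\dot x_a=v(\lambda_a)$ on the free eigenvalues, that is,
$$\dot\lambda=\Big(1-\frac1{qu}\Big)\lambda v(\lambda)+\frac{1-\lambda}{q}.$$
Put $s=d-p_u$. On $J=r$ we have $\lambda_d=o(u)$, so $s\ge1-o(1)$. By (11), $D\ge s(s+\alpha)-o(1)$. Also $\dot J=s-o(1)$ and $\ddot J\le0$. In the parameter $y=J-r$, the density along a trajectory therefore has logarithmic derivative at least $s+\alpha-o(1)$ near $y=0$.

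The functions $\pi_a(y)$ have bounded first and second derivatives. This remains true if the trajectory is continued slightly past $\lambda_d=0$, and doing so can only lower the crossing point. Since $|\xi_a|\le m\gamma$, the root of $y+\sum_a\ln(1+\pi_a(y)\xi_a)=0$ is
$$y=-\pi\cdot\xi+\tfrac12\sum_a\pi_a^2\xi_a^2+(\pi\cdot\xi)(\pi'\cdot\xi)+O(\gamma^3).$$
By (4), the contribution of the trajectory to the expectation in (9) is at least
$$\frac{\gamma^2}{2}\Big[\Big(1-\frac1m\Big)p_2+(s+\alpha)|\pi|_\circ^2+2\sum_a(\pi_a-\bar\pi)\pi_a'-o(1)\Big]. \tag{16}$$
Because $qu\to\infty$, every nonzero eigenvalue has $\pi_a'=(1-\pi_a)/s+o(1)$. A zero eigenvalue has $\pi_a'=0$ and $\pi_a\le\bar\pi$. Hence $\sum_a(\pi_a-\bar\pi)\pi_a'\ge-|\pi|_\circ^2/s-o(1)$, and the bracket in (16) is at least
$$(s+\alpha-1)|\pi|_\circ^2+\frac2m\sum_{a<b}\pi_a\pi_b-o(1). \tag{17}$$

The largest $\pi_a$ is at least $c$. If the second largest is also bounded below, then (17) is bounded below by a positive constant. If it is small, then $|\pi|_\circ\ge c$, and every free eigenvalue with small $\pi_a$ contributes $1-o(1)$ to $s$. Thus $s+\alpha\ge2-o(1)$ unless $m=n=2$, and (17) is again bounded below by a positive constant.

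When $m=n=2$, we have $d=2$, and (17) is still at least $-o(1)$ everywhere. By (2), the conditional density of $x_2$ given $J=r$ is $\sinh^2(r/2-x_2)$ times a nondecreasing function on $(0,r/2)$. So $\pi_2\ge c$ with conditional probability at least $1/2$. In all cases, (9) is eventually positive.

**(iv) $r\ge c$, $m$ fixed and $\gamma\ge c$.** Cut $[e^{r/d}/q,\,1/l]$ into $j\to\infty$ intervals whose endpoint ratios tend to infinity. Given $J<r$, one of them, $[u_1,u_2]$, contains an eigenvalue with probability at most $d/j$. Call the eigenvalues above $u_2$ large and the others small.

Consider configurations with $d'\ge1$ small free eigenvalues, all below $\sqrt{u_1u_2}$. Fix the large eigenvalues and the ratios among the small free ones, and scale the latter by $y$. By (1), the mass of this ray up to $y$ is proportional to $(1+o(1))y^{N'}$, where $N'=d'(d'+\alpha)$.

Put $y=1$ at the last point where $J\le r$ and the small eigenvalues are at most $u_1$, and discard rays with no such point. The portions $y\le1$ carry total mass $(1-o(1))F(r)$, and each ray continues at least to $K=\sqrt{u_2/u_1}\to\infty$. With $\pi$ evaluated at $y=1$, we have $I_z<R$ for $y<Y$, where
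$$Y=\sup\Big\{y>0:\ \sum_{\rm large}\ln(1+\pi_a\xi_a)+\sum_{\rm small}\ln\big(1+\pi_a(yz_a-1)\big)<0\Big\}$$
and $\sup\emptyset=0$.

It suffices to show that $\mathbb E\min(Y,K)^{N'}\ge1+c$ on all rays. By compactness and Fatou's lemma, it is enough to prove $\mathbb EY^{N'}>1$ for limiting data. In a limit, $\mathbf Q/q$ is non-scalar and $\pi_a=1$ at each large index. Also $\pi\ne0$, since at $y=1$ either $J=r$ or some eigenvalue equals $u_1\ge1/q$.

If all small $\pi_a$ vanish, then $Y=\infty$ on the event $\sum_{\rm large}\xi_a<0$, which has positive probability. Assume therefore that they do not. For $\Theta>0$, concavity gives
$$\sum_{\rm small}\ln\big(1+\pi_a(yz_a-1)\big)<\sum_{\rm small}\ln\big(1+\pi_a(\Theta-1)\big)\quad\text{if}\quad y\sum_{\rm small} b_az_a<\Theta, \tag{18}$$
where the weights $b_a\propto\pi_a/(1+\pi_a(\Theta-1))$ sum to one.

*No large index.* Taking $\Theta=1$ gives $Y\ge1/\sum b_az_a$. Jensen's inequality yields $\mathbb EY>1$ unless all $\pi_a$ are equal. In that case $Y>1$ by strict concavity.

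*$N'=1$.* There is exactly one small index $a$. Solving for $y$ gives
$$Y\ge\frac{1-(1-\pi_a)\prod_{b\ne a}z_b}{\pi_a\prod_bz_b}.$$
By Maclaurin's inequality, the average of the right side over permutations of $z$ is at least $1/\prod_bz_b>1$.

*$N'\ge2$, with a large index.* Let there be $m'$ small indices. Write $1-\zeta$ for the average of their $z_a$, and $1/(1+\kappa)$ for the average of their $\pi_a$. Then $\mathbb E\zeta=0$, while $\zeta<1$ and $\zeta\ne0$ almost surely, and $\sum_{\rm large}\ln z_a\le m'\zeta$. Put
$$h=\frac{e^\zeta-1}{\zeta},\qquad \Theta=e^{-\zeta}(1-\kappa\zeta h),\qquad g=\frac{\Theta}{1-\zeta}.$$
If $\Theta>0$, Jensen's inequality bounds the sum involving $\Theta$ in (18) by $-m'\zeta$. Thus $Y\ge\Theta/\sum b_az_a$, and exchangeability gives $\mathbb E[Y\mid\zeta]\ge g_+$. Applying $g_+^2\ge2sg-s^2$ with $s=(1-\zeta)e^\zeta/h$, we obtain
$$g_+^2\ge\frac{2h-(1-\zeta)^2e^{2\zeta}}{h^2}-2\kappa\zeta>1-2\kappa\zeta. \tag{19}$$
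The last step requires $2h-h^2>(1-\zeta)^2e^{2\zeta}$. For $\zeta<0$, this follows from $e^\zeta\le h\le1$ and $2e^{-\zeta}-1>(1-\zeta)^2$. For $0<\zeta<1$, it follows from $0<h-1\le(e-2)\zeta$ and $(1-\zeta)e^\zeta\le1-\zeta^2/2$. Taking expectations in (19) gives $\mathbb EY^2>1$, and hence $\mathbb EY^{N'}>1$.

Every case contradicts (6), so Theorem 1 is proved. ∎

## 4 Results and Discussion

We now turn to the channels excluded from Theorem 1.

**Theorem 2.** *Let $m=n=l-1\ge2$ and $\varepsilon=P_{out}(q\mathbf 1_m,R)$. If*
$$0<\varepsilon<1-\left(\frac{mq(1+q)}{mq^2+2q+1}\right)^m, \tag{20}$$
*then equal power is a strict local maximum of the outage probability among covariance matrices of trace $\rho$.*

*Proof.* Here $\mathbf H^\dagger\mathbf H=\mathbf 1_m-\mathbf v\mathbf v^\dagger$, where $(|v_i|^2)_{i\le m}$ is uniform on the simplex $\{t_i\ge0,\ \sum t_i\le1\}$. Take $\mathbf Q=\operatorname{diag}(q_i)$ and put $\tau=e^R/\prod_i(1+q_i)$. There is no outage precisely when
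$$\sum_i\frac{q_i}{1+q_i}|v_i|^2\le1-\tau.$$
Since $0<\varepsilon<1$, we have $0<1-\tau<\min_iq_i/(1+q_i)$ near equal power. There the event is itself a simplex, and
$$1-P_{out}=(1-\tau)^m\prod_i(1+1/q_i). \tag{21}$$
Put $q_i=q+h_i$ with $\sum h_i=0$. The logarithm of (21) changes by
$$\frac{\sum h_i^2}{2(1+q)^2}\left[\frac{2q+1}{q^2}-\frac{m\tau}{1-\tau}\right]+O(|h|^3),$$
where $\tau$ is evaluated at equal power. Substituting $1-\tau=(1-\varepsilon)^{1/m}q/(1+q)$ shows that the bracket is positive exactly when the upper bound in (20) holds. ∎

The upper bound in (20) tends to 1 as $q\to0$, so these channels violate the conclusion of Theorem 1 at every outage level. The bound is positive whenever $(m-2)q<1$, which for $(m,n,l)=(2,2,3)$ is true at every SNR. For example, at $\rho=2$ equal power in this channel is a local maximum of outage for all $0<\varepsilon<0.36$.

When $(m-2)q<1$ and $\varepsilon$ is small enough, the optimum is not uniform on any subset of the modes either. Uniform power on $j$ modes gives a mutual information with essential infimum $(j-1)\ln(1+\rho/j)$, which increases strictly with $j$. As $\varepsilon\to0$, the outage probability for each $j<m$ therefore stays bounded away from zero.

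For the channels covered by Theorem 1 and $0<\varepsilon<\varepsilon_0$, the outage capacity $\sup\{R:\min_{\mathbf Q}P_{out}(\mathbf Q,R)\le\varepsilon\}$ equals
$$k\ln(1+q)+F^{-1}(\varepsilon).$$
In this range, the equal power calculations of [3, 4] describe the optimized channel. Finally, $\sqrt l\,\mathbf H$ tends to a standard complex Gaussian matrix as $l\to\infty$. Since $\varepsilon_0$ depends on neither $l$ nor $\rho$, equal power is also a minimizer for Rayleigh fading whenever its outage probability is below $\varepsilon_0$.

## 5 Conclusion

For the Jacobi channel with $2\le m<l$ and $1\le n<l$, equal power is outage-optimal below one absolute outage level, at all SNRs and rates, unless $m=n=l-1$. For that family no such level exists. Our proof is by contradiction and gives no numerical value for $\varepsilon_0$. Its best value, and the optimal allocation in the exceptional family, remain to be determined.

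## Appendix: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In case (b), Markov's inequality gives $\Pr(T<t)\le\Pr(X(t)\ge-t)\le e^t$. Thus the negative part of $G(T)$ has bounded mean in both cases. On $\{X(t)<-t\}$ we have $T>t$ and $G(T)\ge t/2$. This proves (8).

For (7), put $\delta=1/100$, $V=A+B$ and $b(t)=t+\delta\omega(t)$. Note that $0.98\,\omega(t)\le\omega(b(t))\le1.03\,\omega(t)$. Let $Z$ be the integral of $(|X'(t)|-\delta\min(|t|,1))_+$ over the interval between $0$ and $\min(T,2K_0)$. From $T+X(T)\ge0$ we get
$$b(T)\ge V-Z\qquad\text{on }\{T\le2K_0\}. \tag{22}$$
For $|t|\le1$, the integrand of $Z$ has mean at most $\min(\eta,\eta^4/(\delta|t|)^3)$. For $|t|\ge1$, it is at most $X'(t)^2/\delta$. On $t<-1$ we combine this with the Cauchy–Schwarz inequality and $\Pr(T<t)\le e^t$. Altogether, $\mathbb EZ\le C\eta^2$, with $C$ depending only on $K_0$.

Define the nondecreasing, 2-Lipschitz functions
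$$\psi(v)=\min\{K_0,\max(-2,b(v))\},\qquad \chi(v)=\min\{K_0,\,v-3\delta\omega(v)\}.$$
In case (a), the bound $\varphi(t)\ge t+0.4\,\omega(t)$ and (22) give $G(T)\ge\psi(V-Z)$. In case (b), Eq. (22) gives $G(T)\ge\chi(V-Z)$. Moreover, $2\chi(v)\ge1-e^{-v}+\psi(v)$. For $v\ge-2$ this follows from $1-e^{-v}\le\min(1,\,v-0.6\,\omega(v))$, and for $v<-2$ it follows from $e^{|v|}\ge2.06|v|$. Since $\mathbb Ee^{-V}\le1$ in case (b), both cases reduce to showing
$$\mathbb E\psi(V)\ge c\,\mathbb E\min(A^2+B,1). \tag{23}$$

Write $a=\|A\|_2$. We have two bounds,
$$\mathbb E\psi(A)\ge\delta\,\mathbb E\omega(A)-2\,\mathbb E(A-K_0/2)_+\ge c\min(a^2,a)-Ca^2/K_0,$$
$$\mathbb E\psi(A)\ge c\min(a,K_0)-2,$$
with constants independent of $K_0$. Use the first for bounded $a$ and the second for large $a$. For a sufficiently large absolute $K_0$, they give $\mathbb E\psi(A)\ge c\min(a^2,1)$. Finally, $\psi(A+B)-\psi(A)$ is nonnegative, and it is at least $\frac12\min(B,1)$ when $|A|\le1$. This proves (23), and hence (7).

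For the last assertion, use (7) when $a$ is bounded. When $a\to\infty$, we have $\Pr(X(t)<-t)\ge c$ eventually for each fixed $t$, and (8) applies. ∎

**Proof of Lemma 2.** We use the synchronous coupling familiar from gradient interface models [16]. On the hyperplane $\sum x_a=s$, the density (2) is proportional to $e^{-\Phi}$, with
$$\Phi=\sum_aV_1(x_a)+\sum_{a<b}V_2(x_a-x_b).$$
Here $V_1$ and $V_2$ are convex and equal $+\infty$ off their domains. First replace them by their Moreau envelopes, which are convex and have Lipschitz derivatives.

Let $\Pi$ be the orthogonal projection onto $\{\sum x_a=0\}$. For all $s$, solve
$$dx=-\Pi\nabla\Phi\,dt+\sqrt2\,\Pi\,d\mathcal B$$
from the point $(s/d,\dots,s/d)$, using the same Brownian motion $\mathcal B$. The difference $y$ of two solutions satisfies
$$\dot y_a=-c_ay_a+\frac1d\sum_bc_by_b+\sum_bc_{ab}(y_b-y_a),$$
where $c_a$ and $c_{ab}$ are bounded, nonnegative difference quotients of $V_1'$ and $V_2'$. The off-diagonal coefficients are nonnegative, so the condition $y\ge0$ is preserved.

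Each solution converges in law to the density proportional to $e^{-\Phi}$ on its hyperplane. These densities converge to the original ones as the envelopes increase to $V_1$ and $V_2$. The paths $s\mapsto x(s)$ are nondecreasing with coordinate sum $s$, hence uniformly Lipschitz. Subsequential weak limits therefore exist and give the required path. ∎

## References

[1] D. J. Richardson, J. M. Fini, and L. E. Nelson, "Space-division multiplexing in optical fibres," *Nature Photonics* 7, 354 (2013).

[2] P. J. Winzer and G. J. Foschini, "MIMO capacities and outage probabilities in spatially multiplexed optical transport systems," *Opt. Express* 19, 16680 (2011).

[3] R. Dar, M. Feder, and M. Shtaif, "The Jacobi MIMO channel," *IEEE Trans. Inf. Theory* 59, 2426 (2013).

[4] A. Karadimitrakis, A. L. Moustakas, and P. Vivo, "Outage capacity for the optical MIMO channel," *IEEE Trans. Inf. Theory* 60, 4370 (2014).

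[5] X. Zhang, D. Xu, S. Song, and M. Debbah, "Fundamental limits of optical fiber MIMO channels with finite blocklength," arXiv:2404.04477.

[6] A. Laha and S. Kumar, "Optical MIMO communication with unequal power allocation to channels," arXiv:2211.13539.

[7] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.* 10, 585 (1999).

[8] E. Abbe, S.-L. Huang, and E. Telatar, "Proof of the outage probability conjecture for MISO channels," *IEEE Trans. Inf. Theory* 59, 2596 (2013).

[9] G. Li, J. Yan, and Y. Gu, "On the outage probability conjecture for MIMO channels," arXiv:1711.01782.

[10] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, "Quasi-static multiple-antenna fading channels at finite blocklength," *IEEE Trans. Inf. Theory* 60, 4232 (2014).

[11] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms* 30, 307 (2007).

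[12] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Related Fields* 119, 256 (2001).

[13] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.* 91, 151 (1998).

[14] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.* 36, 272 (1965).

[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press (2019).

[16] T. Funaki and H. Spohn, "Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model," *Commun. Math. Phys.* 185, 1 (1997).
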